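# On Fast Rates for Pairwise Quantile Regression – A Sharp Entropy Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Fast rates in quantile regression rest on a lower bound for the conditional density of the response near the target quantile. This article determines when that hypothesis can be dropped if the response is the cosine similarity of two independent embeddings in $\mathbb R^p$, as in facial recognition. We only suppose that, given its covariates, an embedding has density at most $e^k$ on the unit sphere. For a pointwise response, this allows no rate better than $n^{-1/2}$, even when $k=2$. For the pairwise response, we prove that the density lower bound holds automatically for all $k\le cp$, and we find its worst-case size. Matching upper and lower bounds then reveal a phase transition. For classes of VC dimension $L$, if $k^2\sim\lambda\,p\log(n/L)$ and $\log(n/L)=o(p)$, the minimax excess pinball risk is $p^{-1/2}(L/n)^{\max(1-2\lambda,\,1/2)+o(1)}$. The main tool is an inequality showing that the density of the score cannot decay faster than a Gaussian tail away from any interval that carries a fixed share of its mass.

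## 1 Introduction

Conditional quantiles can be learned by minimizing the pinball loss (Koenker and Bassett, 1978). The excess risk is generally of order $n^{-1/2}$, and it improves when the conditional law puts enough mass near the quantile (Steinwart and Christmann, 2011). Therezien, Clémençon, Girard and El-Abdouni (2026) recently studied the case where the response is a similarity score between two independent observations. Building on Clémençon et al. (2008), they obtain the rate $L\log(n)/n$ over classes of VC dimension $L$, provided that the conditional density of the score is bounded below near the quantile. They regard the fast rate as a benefit of the pairwise setting, and argue informally that the randomness left in a face embedding makes their density condition reasonable. However, the same condition gives fast rates for pointwise responses too, and a smooth density can still be tiny between two modes. It thus remains to be seen whether pairing yields a fast rate that would otherwise be out of reach. Other work on such data addresses different questions: kernel estimation of dyadic regression functions and quantiles (Graham et al., 2020; Bravo et al., 2026), and the calibration of extreme thresholds (Khazem, 2026).

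We show that pairing does yield such a rate for cosine similarity, and we find how far the gain extends. The density condition is replaced by a bound $k$ on the entropy that an embedding lacks, given its covariates, compared with a uniform one. We require no smoothness, and no lower bound on any density. The score density at the quantile is then at least $\sqrt p\,\exp(-(2+o(1))k^2/p)$ for $\sqrt p\ll k\ll p$, and the constant $2$ is optimal. As a result, the minimax exponent moves continuously from $1$ to $1/2$, which it reaches at $k=\frac12\sqrt{p\log(n/L)}$.

Section 2 recalls the learning problem and what is known about inner products of independent vectors. Section 3 states the density bound and the minimax rates. Section 4 describes the distributions behind the lower bounds and discusses facial recognition. All proofs are in the Appendix.

## 2 Background and Preliminaries

Throughout, $\tau\in(0,1)$ is fixed and $\tau_*=\min(\tau,1-\tau)$. Unless stated otherwise, $c$ and $C$ are positive constants depending only on $\tau$ and on an accuracy parameter $\varepsilon\in(0,1)$.

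### 2.1 Pairwise Quantile Regression

Let $(X,Z)$ and $(X',Z')$ be independent with the same law $P$. Here $X$ is a normalized embedding in the sphere $\mathbb S^{p-1}$, with $p\ge5$, and $Z\in\mathcal Z$ is a covariate. The score is $s(X,X')=\langle X,X'\rangle$. Write $Q_\alpha(z,z')$ for its conditional $\alpha$-quantile given $(Z,Z')=(z,z')$, and set $Q=Q_\tau$. With $\rho_\tau(u)=u(\tau-\mathbb I\{u<0\})$, define
$$R(q)=\mathbb E\,\rho_\tau\big(s(X,X')-q(Z,Z')\big),\qquad \mathcal E(q)=R(q)-R(Q).$$
Given $n\ge2$ independent copies of $(X,Z)$, let $\hat q$ minimize, over a class $\mathcal Q$, the pinball loss averaged over all pairs. As usual, we suppose that minimizers exist and that suprema over $\mathcal Q$ are measurable. The norm $\|\cdot\|$ is that of $L_2(P\otimes P)$.

**Assumption 1.** The class $\mathcal Q$ contains $Q$, consists of symmetric functions bounded by $B$, and has VC dimension (pseudo-dimension) at most $L$, where $1\le L\le n$.

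Therezien et al. (2026, Theorem 1) bound $\mathcal E(\hat q)$ by a multiple of $(L\log n+\log(1/\delta))/n$, with probability $1-\delta$. They use Assumption 1 together with the following condition.

**(D)** There are $\nu,\delta_0>0$ such that, for all $(z,z')$, the conditional density of the score is at least $\nu$ within distance $\delta_0$ of $Q(z,z')$.

### 2.2 Inner Products of Independent Vectors

Let $\sigma$ be the uniform law on $\mathbb S^{p-1}$. A law $\mu$ has *deficiency at most $k$* if $\mu\le e^k\sigma$. For example, the uniform law on any set of measure $e^{-k}$ has this property.

The closest earlier result on inner products of such vectors is Theorem 5.2 of Klartag and Regev (2011). It implies that, for $1\le k\le c\sqrt p$, the density of $\langle X,X'\rangle$ at zero is $1+O(k^2/p)$ times its value in the uniform case. Guruswami and Li (2025) treat other fixed values of the inner product, with an additive error that confines their bound to $k=O(\log p)$. The transition studied here lies beyond both ranges.

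For deficiency proportional to $p$, Frankl and Rödl (1987) show that large subsets of the discrete cube realize prescribed inner products. Ibiapina et al. (2026) study the extremal pairs of spherical sets with no orthogonal vectors between them. On the cube, Chakrabarti and Regev (2012) and Rao and Yehudayoff (2022) bound the concentration of the inner product from above. Quantile regression needs a quantitative bound from below, at a point that depends on the unknown laws.

## 3 Pairwise Quantile Regression under an Entropy Condition

### 3.1 Statistical Learning Framework

We replace (D) by a condition on the embeddings.

**Assumption 2.** For every $z$, the law of $X$ given $Z=z$ has deficiency at most $k$, where $k\ge1$.

Put $\kappa=k/\sqrt p$. The natural unit for scores is $p^{-1/2}$, their standard deviation in the uniform case. In this unit, define the *half-spread*
$$w=\frac{\sqrt p}{2}\,\sup_{z,z'}\big(Q_{1-\tau_*/4}(z,z')-Q_{\tau_*/4}(z,z')\big).$$
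The minimax excess risk is
$$\mathfrak M=\sup_{\mathcal Z,\mathcal Q}\ \inf_{\tilde q}\ \sup_P\ \mathbb E\,\mathcal E(\tilde q).$$
The suprema run over classes and laws satisfying Assumptions 1 and 2 with $B=1$. The infimum runs over all estimators, which may use the embeddings themselves and need not take values in $\mathcal Q$. Define $\mathfrak M_2$ in the same way with the loss $\|\tilde q-Q\|^2$.

### 3.2 A Lower Bound for the Score Density

In the next two statements, $X$ and $X'$ are independent, with possibly different laws of deficiency at most $k$, and $S=\sqrt p\,\langle X,X'\rangle$. The first statement locates the mass of $S$.

**Proposition 1.** *For all $x\ge0$, both $\mathbb P(S\ge2\kappa+x)$ and $\mathbb P(S\le-2\kappa-x)$ are at most $e^{1-x}$.*

The second limits the depth of any valley in its density.

**Theorem 1.** *For all $\varepsilon,\beta\in(0,1)$ there is $c=c(\varepsilon,\beta)>0$ with the following property. If $1\le k\le cp$, then $S$ has a continuous density $f_S$, and for all $u\in\mathbb R$ and $0\le D\le c\sqrt p$,*
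$$\mathbb P(|S-u|\le D)\ge\beta\quad\Longrightarrow\quad f_S(u)\ge c\,\exp\big(-(1+\varepsilon)D^2/2\big).$$

The conclusion does not involve $k$, although the two laws may live on arbitrary sets of exponentially small measure. The example of Section 4.1 shows that the factor $1/2$ cannot be reduced. Applied conditionally on the covariates, these results give (D).

**Corollary 1.** *Suppose that Assumption 2 holds with $k\le cp$, and let $x_0=1+\log(4/\tau_*)$. Then $w\le2\kappa+x_0$ and $|Q|\le(2\kappa+x_0)/\sqrt p$. For all $(z,z')$, the conditional density of the score is at least*
$$\nu=c\sqrt p\,\exp\big(-(1+\varepsilon)w^2/2\big)$$
*within distance $p^{-1/2}$ of the interval $[Q_{\tau_*/2}(z,z'),\,Q_{1-\tau_*/2}(z,z')]$.*

### 3.3 Rate Bound Analysis – The Phase Transition

The empirical minimizer therefore attains a fast rate with no hypothesis on the score density.

**Theorem 2.** *Suppose that Assumptions 1 and 2 hold with $k\le cp$. For $\delta\in(0,1)$, put*
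$$\ell=L\log(en/L)+\log(1/\delta),\qquad \Gamma=B+p^{-1/2}e^{(1+\varepsilon)w^2/2}.$$
*With probability at least $1-\delta$, we have $\mathcal E(\hat q)\le C\,\Gamma\ell/n$ and $\|\hat q-Q\|^2\le C\,\Gamma^2\ell/n$.*

In the worst case $w$ is about $2\kappa$, and the exponential factor is about $e^{2\kappa^2}$. The next theorem shows that no estimator avoids it.

**Theorem 3.** *Let $C\sqrt p\le k\le cp$, $N=n/L\ge1$ and $\bar N=N/\log(eN)$. Then*
$$c\min\Big\{\frac1{\sqrt N},\ \frac{e^{(2-\varepsilon)\kappa^2}}{N}\Big\}\ \le\ \sqrt p\;\mathfrak M\ \le\ C\min\Big\{\frac{\kappa}{\sqrt{\bar N}},\ \frac{e^{(2+\varepsilon)\kappa^2}}{\bar N}\Big\},$$
$$c\min\Big\{1,\ \frac{e^{(4-2\varepsilon)\kappa^2}}{N}\Big\}\ \le\ p\;\mathfrak M_2\ \le\ C\min\Big\{\kappa^2,\ \frac{e^{(4+2\varepsilon)\kappa^2}}{\bar N}\Big\}.$$
*The upper bounds are attained by the empirical minimizer over the class clipped at $\pm(2\kappa+x_0)/\sqrt p$.*

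Since $\varepsilon$ is arbitrary, the exponents are determined exactly.

**Corollary 2.** *Suppose that $n/L\to\infty$, $\log(n/L)=o(p)$ and $k^2/(p\log(n/L))\to\lambda\in(0,\infty)$. Then*
$$\sqrt p\;\mathfrak M=(L/n)^{\max(1-2\lambda,\;1/2)+o(1)},\qquad p\;\mathfrak M_2=(L/n)^{\max(1-4\lambda,\;0)+o(1)}.$$

The polynomial gain over the slow rate thus ends at $\lambda=1/4$. Beyond that value, Theorem 3 shows that the quantile function cannot even be estimated to accuracy $o(p^{-1/2})$.

**Remark 1 (On the constant).** By Corollary 1, every distribution in Theorem 3 satisfies (D). Taking $L=1$, $k=cp$ and $n=\lceil e^{4\kappa^2}\rceil$ shows that the constant in Theorem 1 of Therezien et al. (2026), described there as universal, must depend on the parameters of (D).

**Remark 2 (On the source of the gain).** The proof of Theorem 2 applies equally to $\lfloor n/2\rfloor$ disjoint pairs. The gain comes from the independence of the two arguments of the score, and does not use the reduced variance of $U$-statistics.

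## 4 Examples

### 4.1 Two Opposite Caps

Let $\mu_\pm$ be uniform on the caps $\{\pm x_1\ge t\}$. The covariate equals $0$ with probability $1/2$ and is otherwise uniform on $\{1,\dots,L\}$. For $\theta\in\{-1,1\}^L$, let
$$X\mid Z=0\ \sim\ \mu_+,\qquad X\mid Z=j\ \sim\ (\alpha+\theta_jh)\,\mu_-+(1-\alpha-\theta_jh)\,\mu_+,\tag{1}$$
where $\alpha$ is close to $\tau$ and $h$ is of order $\sqrt{L/n}$.

Deficiency $k$ allows $t^2\approx2k/p$. For the covariate pair $(0,j)$, the rescaled score then has two modes near $\pm2\kappa$, and its density halfway between them is about $e^{-2\kappa^2}$. The sign $\theta_j$ cannot be recovered reliably, yet it moves the quantile across this valley. This gives the lower bounds of Theorem 3.

Other values of $t$ show that Theorem 2 needs both the restriction on $k$ and the pairing.

**Proposition 2.** *Let $p$ be large enough and $1\le L\le n$.*

*(i) If $k=p$, then $\mathfrak M\ge c\sqrt{L/n}$.*

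*(ii) For the pointwise quantile regression of $\langle X,e_1\rangle$ on $Z$, under Assumption 2 with $k=2$, the analogous minimax excess risk is at least $c\sqrt{L/(np)}$.*

### 4.2 Application to Facial Recognition

Independent pairs model impostor comparisons. Assumption 2 gives a precise form to the idea that the covariates leave much of an embedding undetermined. Once $k\le cp$, the bound of Theorem 2 depends on the distribution only through $w$, an interquantile range of the impostor scores. When $w$ is bounded, the rate is $L\log(en/L)/n$, uniformly in the dimension. By Proposition 2(ii), there is no such guarantee for scores against one fixed template.

Our constant $c$ is not explicit, so these results do not certify that a given deployed system meets the condition.

## 5 Conclusion

For cosine similarity, the density condition behind fast pairwise rates follows from an entropy condition on the embeddings. The price of deficiency $k$ is a factor $\exp((2+o(1))k^2/p)$ in the minimax risk, until the slow rate takes over. Two questions remain open: the largest ratio $k/p$ for which Theorem 1 holds, and the lower-order factors in Theorem 3.

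## Appendix A. Technical Proofs

Write $\gamma_{a,v}=\mathcal N(a,vI_p)$ and $\gamma=\gamma_{0,1}$. Let $(H_j)_{j\in\mathbb N^p}$ be the orthonormal Hermite basis of $L_2(\gamma)$. For complex $|z|<1$, Mehler's formula states that
$$M_z(x,y):=(1-z^2)^{-p/2}\exp\Big(\frac{2z\langle x,y\rangle-z^2(|x|^2+|y|^2)}{2(1-z^2)}\Big)=\sum_jz^{|j|}H_j(x)H_j(y)$$
in $L_2(\gamma\otimes\gamma)$.

We denote by $\varphi_p(u)=\varphi_p(0)(1-u^2/p)_+^{(p-3)/2}$ the density of $\sqrt p\,x_1$ under $\sigma$. It satisfies $1/4\le\varphi_p(0)\le1$. Finally, $\omega$ is one coordinate of a uniform point of $\mathbb S^{p-2}$.

### A.1 Proof of Proposition 1

Let $\chi,\chi'$ be independent $\chi_p$-distributed radii, independent of $(X,X')$. The vectors $\chi X$ and $\chi'X'$ have densities $F,F'\le e^k$ with respect to $\gamma$. For $\rho=p^{-1/2}$, the hypercontractive inequality of Nelson (1973) gives
$$\mathbb E\,M_\rho(\chi X,\chi'X')\le\|F\|_{L_{1+\rho}(\gamma)}\|F'\|_{L_{1+\rho}(\gamma)}\le e^{2\rho k}=e^{2\kappa}.$$
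We have $\mathbb E\chi^2=p$, and $(\mathbb E\chi)^2\ge p-1$ by the Gaussian Poincaré inequality. Hence, on $\{S\ge0\}$,
$$\mathbb E[\log M_\rho(\chi X,\chi'X')\mid X,X']\ \ge\ \frac12+\frac{(\mathbb E\chi)^2S-p}{p-1}\ \ge\ S-1.$$
Jensen's inequality yields $\mathbb E[e^S\mathbb I\{S\ge0\}]\le e^{2\kappa+1}$, and Markov's inequality gives the upper tail. For the lower tail, replace $X'$ by $-X'$. ∎

### A.2 Proof of Theorem 1

We work in Gaussian space and return to the sphere at the end. The plan is to split each law into sub-Gaussian pieces, prove a local limit theorem for the pieces, and reach distant points by repeated exponential tilting. The splitting is a density increment argument in the tradition of Frankl and Rödl (1987). Mixture decompositions in the same spirit appear in Eldan (2018) and Austin (2019), and tilting is Cramér's classical device.

For $0<v\le1$, call a probability measure $\mu$ on the ball $\{|x|\le\sqrt p\}$ *$(v,K)$-balanced* if, for some $a\in\mathbb R^p$,
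$$\mu\le e^K\gamma_{a,v}\qquad\text{and}\qquad\int e^{\langle\xi,x-a\rangle}\,d\mu(x)\le e^{v|\xi|^2/2}\quad\text{for all }\xi\in\mathbb R^p.$$
The second condition forces $a$ to be the mean of $\mu$, so $|a|\le\sqrt p$. It also bounds the covariance by $vI_p$.

In Lemmas 2–4, $X\sim\mu$ and $X'\sim\mu'$ are independent, with balanced laws of means $a$ and $a'$. We write
$$T=\frac{\langle X,X'\rangle}{\sqrt p},\qquad m=\mathbb ET,\qquad W=T-m,\qquad f(u)=\liminf_{h\downarrow0}\frac{\mathbb P(|T-u|\le h)}{2h},$$
and call $m$ the *centre* of the pair.

We will use the following comparison. Suppose that $U,U'$ are independent, with Laplace transforms at most $e^{|\xi|^2/2}$. For $|\rho|\le1/2$ and $b,b'\in\mathbb R^p$,
$$\mathbb E\,e^{\rho(\langle U,U'\rangle+\langle b',U\rangle+\langle b,U'\rangle)}\le(1-\rho^2)^{-p/2}\,e^{2\rho^2(|b|^2+|b'|^2)}.\tag{2}$$
Indeed, the exponent is affine in each vector, so replacing $U$ and then $U'$ by standard Gaussian vectors can only increase the left side. The Gaussian value is
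$$(1-\rho^2)^{-p/2}\exp\Big(\frac{\rho^2|b|^2}2+\frac{|\rho^2b+\rho b'|^2}{2(1-\rho^2)}\Big),$$
which is at most the right side of (2).

**Lemma 1 (Splitting).** *Let $\mu\le e^K\gamma_{a,v}$ be a probability measure on the ball, and let $\zeta\in(0,1)$. There are countably many $(v,K+\log(1/\zeta))$-balanced measures $\mu_i$ and weights $\alpha_i\ge0$ such that $\sum_i\alpha_i\mu_i\le\mu$ and $\sum_i\alpha_i\ge1-\zeta$.*

*Proof.* We first show that any measure $r\le\mu$ of mass at least $\zeta$ dominates a positive multiple of such a balanced measure. Write $r=e^KF\gamma_{a,v}$, where $0\le F\le1$ and $F$ vanishes outside the ball.

The function $\Psi(b)=\int F\,d\gamma_{b,v}$ is continuous and vanishes at infinity. Let $b$ maximize it, so that $\Psi(b)\ge\Psi(a)\ge\zeta e^{-K}$. The measure $\mu^*=F\gamma_{b,v}/\Psi(b)$ is at most $\zeta^{-1}e^K\gamma_{b,v}$, and
$$\int e^{\langle\xi,x-b\rangle}\,d\mu^*=e^{v|\xi|^2/2}\,\frac{\Psi(b+v\xi)}{\Psi(b)}\le e^{v|\xi|^2/2}.$$
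So $\mu^*$ is balanced. Since $d\gamma_{b,v}/d\gamma_{a,v}$ is bounded on the ball, $r$ dominates a positive multiple of $\mu^*$.

Now start from $r_0=\mu$. Let $s_j$ be the supremum of the masses of finite nonnegative combinations of such balanced measures that lie below $r_j$. Subtract a combination of mass at least $s_j/2$ to obtain $r_{j+1}$. Then $s_j\to0$, so the limiting remainder dominates no positive multiple of such a measure. Its mass is therefore less than $\zeta$. ∎

**Lemma 2 (Local limit theorem).** *For every $\zeta>0$ there is $\eta\in(0,1/4)$ with the following property. If $p\ge1/\eta$, $v\ge1-\eta$ and $K\le\eta p$, then every $(v,K)$-balanced pair satisfies*

*(a) $f(u)\ge1/20$ whenever $|u-m|\le2$;*

*(b) $|\mathbb EW^2-1|\le\zeta$;*

*(c) $\mathbb E[(W-1)^2e^W]\le(1+\zeta)\,\mathbb Ee^W$.*

*Proof.* Consider any sequence of such pairs with $\eta\to0$, and hence $p\to\infty$. We show that $W$ has a continuous density that converges uniformly to the standard normal density. This gives (a), since the normal density exceeds $1/20$ on $[-2,2]$. It also gives (b) and (c), because $\mathbb Ee^{\pm2W}$ stays bounded by (2).

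*Normalization.* Let $Y=(X-a)/\sqrt v$ and $b=a/\sqrt v$, and define $Y',b'$ likewise. Put $\vartheta=(\eta+1/p)^{1/4}$, so that $\vartheta\to0$, $\eta=o(\vartheta^2)$ and $\vartheta^2p\ge\sqrt p$. The bound $\mathbb P(\chi_p^2\le(1-\vartheta)p)\le e^{-\vartheta^2p/4}$ (Laurent and Massart, 2000) gives, eventually,
$$\mathbb P\big(|Y|^2<(1-\vartheta)p\big)\le e^{\eta p-\vartheta^2p/4}\le\tfrac12e^{-\vartheta^2p/5}.\tag{3}$$
Since $\mathbb E|Y|^2\le p$, it follows that $|Y|^2/p\to1$ in $L_1$. From $p\ge\mathbb E|X|^2=|a|^2+v\mathbb E|Y|^2$ we get $|b|^2=o(p)$. The same holds for $Y'$ and $b'$.

With $\theta=t/\sqrt p$, the characteristic function of $W/v$ is
$$\psi(t)=\mathbb E\,e^{i\theta(\langle Y,Y'\rangle+\langle b',Y\rangle+\langle b,Y'\rangle)}.$$
By Fourier inversion, it suffices to prove that $\int_0^\infty|\psi(t)-e^{-t^2/2}|\,dt\to0$.

*High frequencies.* We can write $\psi(t)=\mathbb E[F(G)F'(G')e^{i\theta\langle G,G'\rangle}]$, where $G,G'$ are independent standard Gaussian vectors and $F,F'$ have $L_2(\gamma)$ norms at most $e^{\eta p/2}$. Tildes will denote independent copies. Two applications of the Cauchy–Schwarz inequality give
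$$|\psi(t)|\le e^{\eta p}\big(\mathbb Ee^{i\theta\langle G-\tilde G,\,G'-\tilde G'\rangle}\big)^{1/4}=e^{\eta p}(1+4\theta^2)^{-p/8}.$$
The integral in $t$ of this bound over the range $\theta>\vartheta/10$ is at most $\sqrt p\,e^{\eta p}(1+\vartheta^2/25)^{1-p/8}$, which tends to zero.

*Low frequencies.* Let $0\le\theta\le\vartheta/10$. Define $r\in[0,1)$ by $\theta=r/(1+r^2)$, and put $\bar\theta=r/(1-r^2)$. Uniformly in this range, both $r$ and $\bar\theta$ equal $(1+o(1))\theta$. Since
$$e^{i\theta\langle y,y'\rangle}=(1+r^2)^{p/2}M_{ir}(y,y')\,e^{-r\theta(|y|^2+|y'|^2)/2},$$
Mehler's formula gives
$$\psi(t)=(1+r^2)^{p/2}\sum_j(ir)^{|j|}c_jc_j',\qquad c_j=\mathbb E\big[H_j(Y)\,e^{i\theta\langle b',Y\rangle-r\theta|Y|^2/2}\big],\tag{4}$$
with $c_j'$ defined symmetrically.

Let $J=(1+r^2)^{p/2}\sum_jr^{|j|}|c_j|^2$, and define $J'$ likewise. Sum this series using $M_r$, take absolute values inside the expectation, and use $r(\theta+\bar\theta)/2\ge r^2$. This gives
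$$J\le\Big(\frac{1+r^2}{1-r^2}\Big)^{p/2}\,\mathbb E\exp\Big(\bar\theta\langle Y,\tilde Y\rangle-r^2(|Y|^2+|\tilde Y|^2)\Big).$$
The prefactor is $e^{(1+o(1))t^2}$. We split the expectation in two.

- Where $|Y|^2$ and $|\tilde Y|^2$ are both at least $(1-\vartheta)p$, inequality (2) bounds it by $e^{-(2-o(1))t^2}e^{(1/2+o(1))t^2}$.
- On the complement, Cauchy–Schwarz, (2) and (3) bound it by $e^{(1+o(1))t^2-\vartheta^2p/10}$.

As $t^2\le\vartheta^2p/100$, we obtain, uniformly in this range,
$$J,\ J'\le e^{-(1/2-o(1))t^2}+e^{-\sqrt p/20}.\tag{5}$$
By (4), $|\psi(t)|\le\sqrt{JJ'}$ obeys the same bound.

Now fix $t$. We have $\mathbb E\langle b',Y\rangle^2\le|b'|^2=o(p)$ and $|Y|^2/p\to1$, so $c_0\to e^{-t^2/2}$. The same holds for $c_0'$. The terms $j=0$ of $\psi(t)$, $J$ and $J'$ therefore all tend to $e^{-t^2/2}$. By (5), the remaining terms of $J$ and of $J'$ sum to $o(1)$. By Cauchy–Schwarz, so do those of $\psi(t)$. Thus $\psi(t)\to e^{-t^2/2}$.

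The last term of (5) has vanishing integral over the low-frequency range. Dominated convergence completes the proof. ∎

**Lemma 3 (One tilt).** *Let $\zeta\le1/256$, take $\eta$ from Lemma 2, and let $p\ge1/\eta$. Suppose that*
$$v_1:=(v^{-1}+p^{-1/2})^{-1}\ge1-\eta,\qquad K_1:=K+\log(400/\zeta^2)\le\eta p.$$
*Then every $(v,K)$-balanced pair with centre $m$ satisfies, for all $u$,*
$$f(u)\ge\tfrac14\,e^{-(u-m)}\inf f_1(u).$$
*The infimum is over the functions $f_1$ associated with $(v_1,K_1)$-balanced pairs whose centre is within $8\sqrt\zeta$ of $m+1$.*

*Proof.* *The tilted law is a mixture of products.* Put $\rho=p^{-1/2}$. For $g\in\mathbb R^p$, let
$$e_g(x)=\exp\big(\langle\sqrt\rho\,g+\rho a',\,x-a\rangle-\rho|x-a|^2/2\big),$$
and define $e_g'$ by exchanging $a$ and $a'$. A Gaussian integration shows that $\int e_g(X)e_g'(X')\,d\gamma(g)=e^W$. Set
$$A(g)=\int e_g\,d\mu,\qquad A_0(g)=\int e_g\,d\gamma_{a,v},\qquad\mu_g=\frac{e_g\,\mu}{A(g)},$$
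with the same notation for primes. Then
$$\frac{e^W}{\mathbb Ee^W}\,\mu\otimes\mu'=\int\mu_g\otimes\mu_g'\,d\Pi(g),\qquad\text{where }\Pi=\frac{AA'}{\mathbb Ee^W}\,\gamma.\tag{6}$$
Jensen's inequality gives $\mathbb Ee^W\ge1$.

*Most components can be split again.* The squared $L_2(\gamma)$ norm of each of $A,A_0,A',A_0'$ is an expectation of the form (2). Each is therefore at most $(1-1/p)^{-p/2}e^4\le100$.

Call $g$ *good* if $A(g)\ge\zeta A_0(g)/200$ and $A'(g)\ge\zeta A_0'(g)/200$. By Cauchy–Schwarz,
$$\Pi(\text{not good})\le\frac\zeta{200}\int(A_0A'+AA_0')\,d\gamma\le\zeta.$$
The measure $e_g\gamma_{a,v}/A_0(g)$ is Gaussian with covariance $v_1I_p$. For good $g$, the measure $\mu_g$ is at most $200e^K/\zeta$ times this Gaussian, and similarly for $\mu_g'$.

Apply Lemma 1 to both measures with parameter $\zeta/2$. Then $\mu_g\otimes\mu_g'$ dominates a combination of $(v_1,K_1)$-balanced pairs. Denote their centres by $m_{ij}$ and their weights by $\alpha_{ij}$. The weights sum to at least $1-\zeta$.

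*The new centres are close to $m+1$.* Let $V(g)$ be the mean of $(T-m-1)^2$ under $\mu_g\otimes\mu_g'$. For good $g$, Lemma 2(b) gives
$$V(g)-1+2\zeta\ \ge\ \sum_{i,j}\alpha_{ij}(m_{ij}-m-1)^2\ \ge\ 0.$$
Lemma 2(c) gives $\int V\,d\Pi\le1+\zeta$. The integral of the left side over good $g$ is therefore at most $1+\zeta-(1-2\zeta)(1-\zeta)\le4\zeta$.

By Markov's inequality, the good $g$ with $V(g)-1+2\zeta\le16\zeta$ have $\Pi$-measure at least $1/2$. For each of them, the pairs with $|m_{ij}-m-1|\le8\sqrt\zeta$ have total weight at least $1/2$, again by Markov's inequality.

By Fatou's lemma, the lower density of $T$ at $u$ under the law (6) is at least $\frac14\inf f_1(u)$. This lower density equals $e^{u-m}f(u)/\mathbb Ee^W$, which is at most $e^{u-m}f(u)$. ∎

**Lemma 4 (Gaussian lower tail).** *For every $\varepsilon\in(0,1)$ there is $\eta_0>0$ with the following property. If $p\ge1/\eta_0$, every $(1,\eta_0p)$-balanced pair has $\operatorname{Var}T\le2$ and satisfies*
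$$f(u)\ge\eta_0\,e^{-(1+\varepsilon)(u-m)^2/2}\qquad\text{for }|u-m|\le\eta_0\sqrt p.$$

*Proof.* Choose $\zeta\le1/256$ so that $d=1-8\sqrt\zeta$ satisfies $1/d\le1+\varepsilon/2$. Note that $d\ge1/2$. Take $\eta$ from Lemma 2, which gives the variance bound.

Replacing $X'$ by $-X'$ if needed, assume that $D=u-m\ge0$. If $D>2$, Lemma 3 reduces the problem to pairs whose centre lies below $u$ at a distance in $[D-3/2,\,D-d]$. The cost is a factor $e^{-D}/4$.

After at most $2D$ such steps the distance lies in $[0,2]$, where Lemma 2(a) applies. Throughout these steps,
$$1/v\le1+2\eta_0,\qquad K\le\eta_0p+2\eta_0\sqrt p\,\log(400/\zeta^2),$$
so Lemmas 2 and 3 remain applicable if $\eta_0$ is small enough.

The increasing function $\Phi(D)=D^2/(2d)+4D$ satisfies
$$\Phi(D)-\Phi(D-d)=D+\tfrac72d\ge D+\log4.$$
Backward induction on the steps gives $f(u)\ge e^{-\Phi(D)}/20$. Finally, $\Phi(D)\le(1+\varepsilon)D^2/2+16/\varepsilon$. Reducing $\eta_0$ completes the proof. ∎

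**Regularity on the sphere.** Let $X,X'$ now be as in Theorem 1, with densities $F,F'\le e^k$ with respect to $\sigma$. Let $F_j,F_j'$ be their projections on the spherical harmonics of degree $j$. The Funk–Hecke formula and Laplace's integral (Müller, 1966) give
$$f_S(u)=\varphi_p(u)\,\Theta(u/\sqrt p),\qquad\Theta(t)=\sum_jP_j(t)\langle F_j,F_j'\rangle,\qquad P_j(t)=\mathbb E\big(t+i\sqrt{1-t^2}\,\omega\big)^j.$$
Since $|P_j|\le1$ and $\sum_j|\langle F_j,F_j'\rangle|\le e^k$, the density $f_S$ is continuous.

For $|t|\le1/2$, put $y=|t+i\sqrt{1-t^2}\,\omega|$. Then $1-y^2=(1-t^2)(1-\omega^2)$ and $jy^{j-1}\le2/(1-y^2)$. Hence
$$|P_j'(t)|\le\frac2{\sqrt3}\cdot\frac83\,\mathbb E\frac1{1-\omega^2}=\frac{16}{3\sqrt3}\cdot\frac{p-3}{p-4}\le7.$$
Thus $\Theta$ is $7e^k$-Lipschitz on $[-1/2,1/2]$.

**Transfer to the sphere.** Take $\eta_0$ from Lemma 4 and put $c_0=\min(\eta_0/4,1/16)$. Suppose that $k\le c_0p$, that $D\le c_0\sqrt p$, that $\mathbb P(|S-u|\le D)\ge\beta$, and that $p$ is large in terms of $\varepsilon$ and $\beta$. Proposition 1 then implies $|u|\le\sqrt p/4$.

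Let $\varrho=e^{-2c_0p}$. Let $\chi,\chi'$ be independent $\chi_p$ radii conditioned to lie in $[(1-\varrho)\sqrt p,\sqrt p]$. The $\chi_p$ density on this interval tends to $\pi^{-1/2}$, so the conditioning event has probability at least $\varrho$. The laws of $\chi X$ and $\chi'X'$ are therefore supported in the ball and bounded by $e^{3c_0p}\gamma$.

Their normalized inner product is $T=\xi S$, where $\xi=\chi\chi'/p\in[1-2\varrho,1]$ is independent of $S$. In particular, $\mathbb P(|T-u|\le D+1)\ge\beta$.

Split both laws by Lemma 1 with parameter $\beta/8$. This produces $(1,\eta_0p)$-balanced pairs of total weight at least $1-\beta/4$. Put $D_1=D+1+\sqrt{8/\beta}$, which is at most $\eta_0\sqrt p$.

By Chebyshev's inequality, a pair whose centre is farther than $D_1$ from $u$ gives the event $\{|T-u|\le D+1\}$ probability at most $\beta/4$. The other pairs thus have total weight at least $\beta/2$. By Lemma 4, the continuous density of $T$ satisfies
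$$\mathbb E\big[\xi^{-1}f_S(u/\xi)\big]\ \ge\ \frac{\beta\eta_0}2\,e^{-(1+\varepsilon)D_1^2/2}\ \ge\ c_1e^{-(1+2\varepsilon)D^2/2},$$
where $c_1>0$ depends only on $\varepsilon$ and $\beta$.

Now $\varphi_p(u/\xi)\le\varphi_p(u)\le1$ and $|u/\xi-u|\le\varrho\sqrt p$. By the Lipschitz bound on $\Theta$, the left side is at most $2f_S(u)+14e^{-c_0p}$. The right side is at least $c_1e^{-c_0p/2}$. For large $p$ we conclude that
$$f_S(u)\ge\frac{c_1}4\,e^{-(1+2\varepsilon)D^2/2}.$$
Replace $\varepsilon$ by $\varepsilon/2$. Since $1\le k\le cp$ forces $p\ge1/c$, a small enough $c$ gives the theorem. ∎

### A.3 Proof of Corollary 1

Given $(Z,Z')=(z,z')$, the embeddings are independent with deficiency at most $k$. Proposition 1 places every quantile of level in $[\tau_*/4,1-\tau_*/4]$ within $(2\kappa+x_0)/\sqrt p$ of zero. This proves the bounds on $w$ and $Q$.

Any $y\in[Q_{\tau_*/2},Q_{1-\tau_*/2}]$ cuts $[Q_{\tau_*/4},Q_{1-\tau_*/4}]$ into two intervals, each of conditional probability at least $\tau_*/4$. One of them has length at most $w/\sqrt p$. For $|u-\sqrt p\,y|\le1$, we apply Theorem 1 with $\varepsilon/2$, $\beta=\tau_*/4$ and $D=w+1$. This value is admissible when $c$ is small, because $D\le2\kappa+x_0+1$. ∎

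### A.4 Proof of Theorem 2

The next lemma is standard in spirit. It combines the blocking argument of Hoeffding (1963) with the offset symmetrization of Liang et al. (2015).

**Lemma 5.** *Under Assumption 1, for any fixed $\Lambda\ge2B$, with probability at least $1-\delta$,*
$$\mathcal E(\hat q)\le\frac{2}{3\Lambda}\|\hat q-Q\|^2+\frac{C\Lambda\ell}n.$$

*Proof.* Let $K_q=\rho_\tau(s-q)-\rho_\tau(s-Q)$, so that $|K_q|\le|q-Q|\le\Lambda$. Write $U_n$ for the average over all pairs, and set
$$\Xi=\sup_q\big\{3(\mathbb EK_q-U_nK_q)-2\,\mathbb EK_q^2/\Lambda\big\}.$$
The statistic $U_n$ is an average, over permutations, of means over $n'=\lfloor n/2\rfloor$ disjoint pairs. With $t=1/(25\Lambda)$, Jensen's inequality gives
$$\mathbb Ee^{tn'\Xi}\le\mathbb E\sup_q\exp\Big(t\sum_{i\le n'}\big[3(K_i'-K_i)-2K_i'^2/\Lambda\big]\Big),$$
where $K_i,K_i'$ are the values of $K_q$ on $2n'$ independent pairs.

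Each summand equals $\Delta_i-(K_i^2+K_i'^2)/\Lambda$, where
$$\Delta_i=(K_i'-K_i)\big(3-(K_i+K_i')/\Lambda\big),\qquad\Delta_i^2\le50(K_i^2+K_i'^2).$$
Exchanging the two pairs changes the sign of $\Delta_i$, so we may multiply the $\Delta_i$ by independent random signs. For a fixed $q$, the bound $\cosh x\le e^{x^2/2}$ shows that the exponential has mean at most $1$ over these signs.

By Haussler (1995), $\mathcal Q$ has a cover of radius $2BL/n$, in the empirical $L_1$ norm on these pairs, with at most $e(L+1)(2en/L)^L$ elements. Each summand is $7$-Lipschitz in $K_i$ and in $K_i'$, so passing to the cover changes the exponent by at most $L$. Therefore
$$\mathbb Ee^{tn'\Xi}\le e^{L+1}(L+1)(2en/L)^L.$$
Markov's inequality gives $\Xi\le C\Lambda\ell/n$ with probability at least $1-\delta$. The claim follows because $U_nK_{\hat q}\le0$. ∎

We now prove the theorem. Let $F$ be the conditional distribution function of the score. The conditional excess loss of a value $q$ is
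$$\int_Q^q(F(y)-\tau)\,dy.\tag{7}$$
Put $\Lambda=\max(2/\nu,\,8B/\tau_*)$, so that $2B\le\Lambda\le C\Gamma$. For $|y-Q|\le2B$, Corollary 1 gives
$$|F(y)-\tau|\ge\min\big(\nu|y-Q|,\ \tau_*/2\big)\ge2|y-Q|/\Lambda.$$
Hence $\|q-Q\|^2\le\Lambda\,\mathcal E(q)$ for all $q\in\mathcal Q$. Inserting this in Lemma 5 proves both bounds. ∎

### A.5 Proofs of Theorem 3 and Proposition 2

**Upper bounds.** Clip the class at $\pm B_*$, where $B_*=(2\kappa+x_0)/\sqrt p$. Clipping leaves $Q$ unchanged and does not increase the pseudo-dimension. Since $w\le2\kappa+x_0$, Theorem 2 with $\varepsilon/4$ applies with
$$\Gamma\le Cp^{-1/2}e^{(2+\varepsilon)\kappa^2}.$$
We also have $\|\hat q-Q\|\le2B_*$. Lemma 5 with $\Lambda=2B_*\sqrt{n/\ell}$ then gives $\mathcal E(\hat q)\le CB_*\sqrt{\ell/n}$ when $\ell\le n$, and this bound is trivial when $\ell>n$. Integrating over $\delta$ proves the upper bounds.

**Reduction for the lower bounds.** We use Assouad's method (Tsybakov, 2009). Let $G$ be the distribution function of $\langle X,X'\rangle$ for independent $X,X'\sim\mu_+$.

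**Lemma 6.** *Suppose that the caps of Section 4.1 have measure at least $e^{-k}$. Suppose also that, on $[-r,r]$, we have $G\le\tau_*/4$ and $G$ has density at most $g$. Put $h=(\tau_*/4)\sqrt{L/n}$ and $r_0=\min(r,h/(4g))$, with $r_0=r$ if $g=0$. Then*
$$\mathfrak M\ge hr_0/64,\qquad\mathfrak M_2\ge r_0^2/16.$$

*Proof.* Under $\mu_+\otimes\mu_-$, the score has distribution function $G_-(y)=1-G(-y)$. Choose $\alpha\in[0,1]$ so that $\alpha G_-(0)+(1-\alpha)G(0)=\tau$. Then $|\alpha-\tau|\le\tau_*/4$, so $\alpha\pm h\in[\tau_*/2,1-\tau_*/2]$.

All the laws (1) satisfy Assumption 2. Let $\mathcal Q$ consist of their conditional quantile functions. It has at most $2^L$ elements, and hence pseudo-dimension at most $L$.

Given $(Z,Z')=(0,j)$, the score has distribution function
$$F=\alpha G_-+(1-\alpha)G+\theta_jh\,(G_--G).$$
On $[-r_0,r_0]$, the sum of the first two terms is within $h/4$ of $\tau$, and $G_--G\ge1/2$. Thus $\theta_j(F-\tau)\ge h/4$ on this interval.

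Given an estimator $\tilde q$, guess $\theta_j=1$ if $\tilde q(0,j)<0$, and $\theta_j=-1$ otherwise. By (7), a wrong guess entails a conditional excess loss of at least $hr_0/4$ at $(0,j)$. It also entails a squared error of at least $r_0^2$.

Changing one sign changes the law of the sample by a Kullback–Leibler divergence of at most
$$\frac n{2L}\cdot\frac{(2h)^2}{\tau_*/4}=\frac{\tau_*}2\le\frac14.$$
By Pinsker's inequality, each guess is wrong with probability at least $1/4$ when $\theta$ is uniform. The pairs $(0,j)$ have total probability $1/4$, which proves both bounds. ∎

**Lower bounds in Theorem 3.** Take $t^2=2(1-\varepsilon/8)k/p$ and $m_0=\sqrt p\,t^2=2(1-\varepsilon/8)\kappa$. Each cap has measure at least
$$\varphi_p(t\sqrt p+1)\ge\tfrac14\big(1-(t+p^{-1/2})^2\big)^{p/2}.\tag{8}$$
The logarithm of the right side is $-(1-\varepsilon/8)k\,(1+O(k/p+k^{-1/2}))$. It exceeds $-k$ when $c$ is small and $C$ is large.

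Let $X,X'\sim\mu_+$. Given their first coordinates, $S$ has the law of $\sqrt p\,X_1X_1'+\varsigma\sqrt p\,\omega$ for some $\varsigma\in(0,1]$, and the first term is at least $m_0$. Chebyshev's inequality gives
$$\mathbb P(S\le1)\le2/(m_0-1)^2\le\tau_*/4.$$
The density of $\sqrt p\,\omega$ at $y$ is at most $(1-y^2/p)_+^{(p-4)/2}\le e^{-(1-4/p)y^2/2}$. Put $y_0^2=(1-4/p)(m_0-1)^2$, which is at least $1$. On $[-1,1]$, the density of $S$ is then at most
$$\sup_{0<\varsigma\le1}\varsigma^{-1}e^{-y_0^2/(2\varsigma^2)}=e^{-y_0^2/2}\le e^{-(2-\varepsilon)\kappa^2},$$
provided that $C$ is large. Lemma 6 with $r=p^{-1/2}$ and $g=\sqrt p\,e^{-(2-\varepsilon)\kappa^2}$ gives both lower bounds. ∎

**Proof of Proposition 2.** For (i), take $t=\sqrt3/2$. By (8), the caps have measure at least $(1/2-o(1))^p\ge e^{-p}$. Two points of the same cap have inner product at least $1/2$, so Lemma 6 applies with $r=1/2$ and $g=0$.

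For (ii), take $t=p^{-1/2}$. The cap measure tends to $\mathbb P(\mathcal N(0,1)\ge1)>e^{-2}$. Repeat the proof of Lemma 6 with $G$ the distribution function of $X_1$ under $\mu_+$, and with the covariate value $j$ in place of the pair $(0,j)$. Here $r=p^{-1/2}$ and $g=0$, which gives the claim. ∎

## Appendix B. Discussion on the Assumptions

Assumption 2 can be weakened to a bound on Shannon entropy. Suppose only that each conditional law $\mu$ of $X$ satisfies $\mathrm{KL}(\mu\,\|\,\sigma)\le k$, with $1\le k\le cp$.

The density $F=d\mu/d\sigma$ satisfies $\mathbb E_\mu(\log F)_+\le k+1\le2k$. For $K=32k/\tau_*$, Markov's inequality gives $\mu(F>e^K)\le\tau_*/16$. Condition each embedding on the complementary event. The two embeddings remain independent, they have deficiency at most $K+1$, and the discarded probability is at most $\tau_*/8$.

An interval of score probability $\tau_*/4$ thus keeps probability at least $\tau_*/8$ after conditioning. The original law of the score also dominates half of the conditioned law. Moreover, Proposition 1 gives $w\le C(1+\kappa)$. The argument of A.3 then yields the density bound of Corollary 1 almost everywhere, and Theorem 2 holds as stated.

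The lower bounds persist because the model has only been enlarged. Under a Shannon entropy condition, the transition therefore still occurs at $k$ of order $\sqrt{p\log(n/L)}$, although we do not identify its constant.
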